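# Robust Multi-Agent PAC Learning with Perturbed Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of classifiers that can be learned can also be learned robustly, against arbitrary test-time perturbations and from the same order of samples. We determine when this remains true for a team of agents who each see their own perturbed observation and are judged on their joint action. We classify all tasks given by winning sets and hard safety constraints on finitely many joint actions. With $n$ realizable examples and a policy class of Natarajan dimension $d$, the minimax robust risk is $0$, $\Theta(d/n)$ or $\Theta(1)$. Learning is possible exactly when the agents have a decentralized voting rule that preserves safety and tolerates one faulty vote. Otherwise a class of dimension one is unlearnable, even improperly and with private randomization. This already happens for two agents with two actions. A shared secret seed restores learnability for every such task, at the exact rate $\Theta((d/n)\log(en/d))$. We then consider cooperative Markov games in which observations are perturbed independently and there are no hard constraints. For fixed horizon and action sets, every class of dimension $d$ is agnostically learnable from $\tilde O(d/\epsilon^2)$ simulator calls, whatever the sizes of the state space and the perturbation sets.

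## 1 Introduction

The statistical theory of adversarial robustness is now well developed for a single classifier. Montasser et al. (2019) proved that every VC class is robustly learnable for arbitrary perturbation sets, provided that the learner may leave the class. Montasser (2026) and Hanneke & Shaeiri (2026) showed that the number of samples is of the same order as without an adversary. These learners combine many hypotheses by voting. However, many learned systems consist of several agents who read different sensors and must act consistently. If each agent takes its own vote, the joint action may be one that no voter proposed. This raises a basic question: *for which multi-agent tasks does finite dimension still imply robust learnability?*

To see the difficulty, consider two agents who must either both move or both wait. Their possible observations form a long path, and each link of the path is a pair of observations on which they should agree. They must wait at one end and move at the other, so every policy breaks some link. In each state the adversary can reach a random half of the links, but never one special link. The threshold policy that breaks the special link is perfect. Yet if the path has many more than $2^n$ links, $n$ examples leave many candidates for it. A learner that breaks a wrong link loses in half of all future states, and leaving the class of thresholds does not help. A shared secret seed does help, because the agents can break a random candidate that the adversary is unlikely to hit.

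In this work, we show that an obstruction of this shape is the only one, and we identify the tasks in which it occurs.

**Contributions:** To our knowledge, this is the first characterization of robust learnability for decentralized policies.

- We prove a trichotomy for all finite tasks, with matching upper and lower bounds for deterministic, privately randomized and correlated policies (Theorem 4.8). Every learnable task is also agnostically learnable (Theorem 5.3).
- We show that the obstruction disappears when perturbations are independent and there are no hard constraints. This holds in Markov games with stochastic transitions, with nearly optimal dependence on $d$ and $\epsilon$ (Theorem 4.12).

**Organization:** Section 2 reviews earlier work and Section 3 states the results that we use. Section 4 gives the model and the main theorems, and Section 5 gives the algorithms. Section 6 classifies several concrete tasks. Section 7 discusses limitations and Section 8 concludes. The proofs are in the appendix.

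## 2 Related work

**Robust PAC Learning:** Feige et al. (2015) modeled learning from perturbed inputs as a zero-sum game with a randomized predictor. Attias et al. (2022) improved their bounds, which depend on the size of the perturbation sets. Montasser et al. (2019) obtained bounds for binary classifiers without this dependence, and showed that proper learners can fail. Our impossibility proof uses their idea of hiding an index in large perturbation sets, but it applies to all learners. Bagging robust empirical risk minimizers is due to Montasser (2026), and Hanneke & Shaeiri (2026) obtained optimal rates by binomial bagging. Our bagging step adapts this approach, and we claim nothing new for binary classification. Without an adversary, Bousquet et al. (2020) related the logarithmic overhead of proper learning to a Helly number. The logarithm in our theorem has a similar coupon-collector origin.

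**Reinforcement Learning with Perturbed States:** Zhang et al. (2020) introduced state-adversarial MDPs. He et al. (2023) defined Markov games with one perturbation adversary per agent, and Section 4.3 uses a cooperative version of that model. McMahan et al. (2024) and Kaplowitz et al. (2026) study the computation of defenses and equilibria. Agnostic policy learning in large state spaces was studied, without an adversary, by Kearns et al. (1999) and Jia et al. (2023). We know of no earlier bound for state-adversarial policy learning that depends on the dimension of the class and on neither the state space nor the perturbation sets.

**Constraint Satisfaction:** Our voting condition is a form of absorption (Barto & Kozik, 2012). Without safety constraints it corresponds to the 1-tolerant polymorphisms of Larose et al. (2007). We use a theorem of Barto & Bulín (2017), which extends the theorem of Barto (2013) on near-unanimity operations. It lets us witness every failure of the voting condition by a class of dimension one.

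## 3 Preliminary

**Natarajan dimension.** A function class *shatters* a set of points if one can fix two distinct values at each point so that every choice among these values is realized by the class. The dimension is the largest size of a shattered set. Suppose that it is at most $d\ge1$ and that each point has at most $q$ possible values. By Haussler & Long (1995), the number of restrictions to at most $r$ points, where $r\ge d$, is at most

$$\sum_{j\le d}\binom rj\binom q2^{j}\le (eq^2r/d)^d. \tag{1}$$

**Polymorphisms.** A *finite structure* is a finite set $B$ with finitely many relations. A *polymorphism* is a map $B^k\to B$ that, applied coordinatewise to any $k$ tuples of one of the relations, returns a tuple of that relation. Polymorphisms are closed under composition. The following theorem says that Jónsson absorption implies absorption.

**Theorem 3.1 (Barto & Bulín, 2017).** *Let $R$ be a nonempty unary relation of a finite structure on $B$. Suppose that ternary polymorphisms $t_0,\dots,t_m$ satisfy $t_j(R\times B\times R)\subseteq R$ for all $j$, and*

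$$t_0(a,b,c)=a,\qquad t_m(a,b,c)=c,\qquad t_j(a,c,c)=t_{j+1}(a,a,c)\quad(j<m).$$

*Then some polymorphism takes a value in $R$ whenever at most one of its arguments lies outside $R$.*

## 4 Methodology

We first define the learning problem. We then state the classification, and finally turn to Markov games.

### 4.1 Team Learning with Perturbed Observations

There are $N$ agents. Agent $i$ has an action set $A_i$ with $2\le|A_i|\le q$, and $A=\prod_iA_i$. A *box* is a nonempty product subset of $A$.

**Definition 4.1 (Task and instance).** A *task* is a pair $(\Gamma,\Sigma)$ of families of nonempty subsets of $A$, both containing $A$. Their members are called *goals* and *safe sets*, respectively. An *instance* of the task consists of:

- a state set $S$ and observation sets $X_i$, with $X=\prod_iX_i$;
- for each state $s$, a nonempty perturbation set $U(s)\subseteq X$ and a safe set $C_s\in\Sigma$;
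- a nonempty class $\Pi$ of safe deterministic policies, as defined next.

We take $S$ and $X$ to be countable to avoid measurability conditions. The adversaries are *independent* if $U(s)=\prod_iU_i(s)$ for all $s$. Other sets arise when the adversaries share a budget, or when one perturbed state is read by several sensors.

**Definition 4.2 (Policies).** A *deterministic* policy is a tuple of maps $\pi_i:X_i\to A_i$, and we write $\pi(z)=(\pi_i(z_i))_i$. In a *private* policy, each agent independently draws its action from a distribution determined by $z_i$. A *correlated* policy is a finitely supported distribution over deterministic policies. A policy is *safe* if, for every $s$ and $z\in U(s)$, its joint action at $z$ lies in $C_s$ with probability one.

The dimension of $\Pi$ is its Natarajan dimension as a class of functions on the disjoint union of the $X_i$. It is at most the sum of the agents' individual dimensions.

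**Definition 4.3 (Robust risk).** An *example* is a pair $(s,R)\in S\times\Gamma$. The loss of a policy on it is

$$\ell(\pi;s,R)=\sup_{z\in U(s)}\Pr[\text{the joint action at }z\text{ is not in }R].$$

The policy *wins* the example if this is zero. Its risk $\mathrm{Risk}_{\mathcal D}(\pi)$ is the expected loss under a distribution $\mathcal D$ on examples. We call $\mathcal D$ *realizable* if some member of $\Pi$ has risk zero.

The adversary thus knows the policy but not its random seed. A learner knows the instance, receives $n$ independent examples, and must return a safe policy. It may be randomized, and its output need not lie in $\Pi$. Define

$$\mathcal E_{\rm det}(d,n)=\sup_{\text{instances of dimension}\le d}\ \inf_{\text{learners}}\ \sup_{\text{realizable }\mathcal D}\ \mathbb E\,\mathrm{Risk}_{\mathcal D}(\hat\pi),$$

where the output $\hat\pi$ is a deterministic policy. Define $\mathcal E_{\rm priv}$ and $\mathcal E_{\rm cor}$ in the same way for private and correlated outputs.

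### 4.2 Theoretical Analysis of Team Learning

A *rule* of arity $k$ is a map $F:A^k\to A$ of the form $F(a^1,\dots,a^k)_i=F_i(a^1_i,\dots,a^k_i)$. Each agent therefore aggregates only its own votes, and applying a rule to $k$ deterministic policies gives a deterministic policy. A rule *preserves* a set $C$ if $F(C^k)\subseteq C$.

**Definition 4.4 (Tolerance).** A task is *$k$-tolerant*, for $k\ge2$, if some rule $F$ of arity $k$ satisfies two conditions:

1. $F$ preserves every $C\in\Sigma$.
2. For every $R\in\Gamma$, we have $F(a^1,\dots,a^k)\in R$ whenever at most one $a^j$ lies outside $R$.

The task is *tolerant* if it is $k$-tolerant for some $k$.

Tolerance allows a shared seed to be removed.

**Proposition 4.5 (Rounding).** *Suppose that the task is $k$-tolerant. For every safe correlated policy $Q$ there is a safe deterministic policy $\mathrm{Round}(Q)$ that wins every example on which $Q$ has loss at most $1/k^2$.*

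For the converse, we generalize the path from the introduction.

**Definition 4.6 (Chain of length $M\ge2$).** For $\alpha,\beta,\gamma\in A_i$, define words of length $M$ by

$$w_j(\alpha,\beta,\gamma)=\gamma^{j-1}\beta\,\alpha^{M-j}\quad(j\in[M]),\qquad w_0(\alpha,\beta,\gamma)=\alpha^M,\qquad w_{M+1}(\alpha,\beta,\gamma)=\gamma^M.$$

Let $X_i$ be the set of these words. For joint actions, put $w_j(a,b,c)=(w_j(a_i,b_i,c_i))_i\in X$. For each $C\in\Sigma$, $a,b,c\in C$ and $j\in[M]$, the chain has a state with safe set $C$ and perturbation set $\{w_j(a,b,c)\}$. Under the policy $h_t$, for $t\in[M]$, every agent plays the $t$-th letter of its word. Put

$$Z(R,j)=\{w_j(a,b,c):a,c\in R,\ b\in A\}.$$

A deterministic policy $\pi$ *breaks link* $j\in[M]$ if $\pi(z)\notin R$ for some $R\in\Gamma$ and $z\in Z(R,j)$.

**Proposition 4.7 (Chains).**

1. *The policies $h_t$ are safe and form a class of dimension at most one. The policy $h_t$ breaks no link other than $t$.*
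2. *If the task is not 2-tolerant, every safe deterministic policy on the chain of length 2 breaks a link.*
3. *If the task is not tolerant, the same holds for every length.*

Our first main theorem gives the minimax risk of every task.

**Theorem 4.8.** *Let $n\ge d\ge1$. The implied constants below depend only on the task.*

1. *(Trivial tasks) If the task is 2-tolerant, all three minimax risks are zero.*
2. *(Learnable tasks) If it is tolerant but not 2-tolerant, all three are $\Theta(d/n)$.*
3. *(Unlearnable tasks) If it is not tolerant, there is one instance of dimension at most one with the following property. For every $n$, every learner with deterministic output has expected risk at least $1/(4|\Gamma|)$ on some realizable distribution. With private output the bound is $1/(4|\Gamma||A|)$. If all goals are boxes, the adversaries can be taken independent.*
4. *(Shared randomness) If it is not tolerant, then $\mathcal E_{\rm cor}(d,n)=\Theta\big(\frac dn\log\frac{en}d\big)$.*

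*The lower bounds in parts 2 and 4 hold with $|U(s)|=1$ for all $s$.*

*Proof.* See Appendix A.3. In outline, bagging gives a correlated policy whose leave-one-out losses sum to $O(d\log(eb/d))$ over any $b\ge d$ examples. Only $O(d)$ of these losses can exceed $1/k^2$, and rounding removes all the others. For the lower bounds, Proposition 4.7 forces the learner to guess which link the target policy breaks. ∎

The theorem ties robustness to a property of learning without any adversary.

**Corollary 4.9.** *Every finite-dimensional instance of a task is robustly learnable with deterministic policies if and only if the task has minimax risk $O(d/n)$ over instances with $|U(s)|=1$.*

*Proof.* By Theorem 4.8, both statements are equivalent to tolerance. ∎

**Remark 4.10 (The role of the seed).** In part 3, the class contains a deterministic policy of risk zero. Shared randomness therefore does not improve the value of the game. It is needed only because the distribution is unknown.

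**Remark 4.11 (Finite classes).** The proof of part 3 uses $M$ policies to defeat $\log_2M-1$ examples. For a task that is not tolerant, the elementary sample bound $O(\log|\Pi|)$ at small constant error is thus tight, even at dimension one.

### 4.3 Markov Games with Independent Adversaries

We now drop hard constraints and let the adversaries be independent. Consider a cooperative Markov game with horizon $H$, countable state set $S$, initial distribution $\mu$, transitions $P_h(\cdot\mid s,a)$ and common rewards $r_h(s,a)\in[0,1]$. In state $s$, agent $i$ is shown some $z_i\in U_i(s)$ and plays $\pi_i(z_i)$. The step number may be part of the state and the observations.

Against a deterministic policy $\pi$, the adversaries can induce exactly the joint actions in the box $A^\pi(s)=\prod_i\pi_i(U_i(s))$. They face an MDP with these action sets. So even if they collude and use the whole history, the robust value is $J(\pi)=\mathbb E_{s\sim\mu}V_1^\pi(s)$, where $V^\pi_{H+1}=0$ and

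$$V_h^\pi(s)=\min_{a\in A^\pi(s)}\Big[r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot|s,a)}V^\pi_{h+1}(s')\Big]. \tag{2}$$

The learner knows $\Pi$ and the sets $U_i(s)$. A *simulator call* either draws a state from $\mu$, or returns $r_h(s,a)$ and a draw from $P_h(\cdot\mid s,a)$ for a state already seen.

**Theorem 4.12.** *Let $\Pi$ have dimension at most $d\ge1$, let $\epsilon,\delta\in(0,1)$, and put $D=d+\ln(1/\delta)$. There is a learner that makes at most*

$$\frac{D\log^2(eD/\epsilon)}{\epsilon^2}\,\big(|A|H\log(e/\epsilon)\big)^{O(H)}$$

*simulator calls and, with probability at least $1-\delta$, returns a deterministic policy with $J(\hat\pi)\ge\sup_{\pi\in\Pi}J(\pi)-\epsilon$.*

*Proof.* See Appendix B.2. ∎

Taking $H=1$ shows that every task with $\Sigma=\{A\}$ is learnable against independent adversaries. Hence the impossibility in Theorem 4.8 needs coupled perturbations or hard constraints. Section 6 shows that either one suffices.

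**Remark 4.13 (Optimality).** The case $H=N=1$ contains agnostic binary classification, so the factor $d/\epsilon^2$ is necessary. Exponential dependence on $H$ is also necessary. A binary tree with one hidden rewarding leaf requires $2^{\Omega(H)}$ calls, while its open-loop policies have dimension at most $H$.

## 5 Algorithm

### 5.1 Bag-and-Round (BAR) Algorithm

For each finite set $E$ of examples, fix a policy $\pi_E\in\Pi$ that wins all of them. If there is none, use a fixed member of $\Pi$. Given examples $\xi_1,\dots,\xi_n$, BAR has two steps.

1. Let $\hat Q$ be the distribution of $\pi_{\{\xi_j:j\in T\}}$ for a uniformly random subset $T\subseteq[n]$.
2. If the task is $k$-tolerant, return $\mathrm{Round}(\hat Q)$. Otherwise return $\hat Q$.

Put $\lambda=4eNq^2$ and $\kappa=6k^2\ln(6k^2\lambda)$.

**Theorem 5.1.** *Let $\Pi$ have dimension at most $d$, let $n\ge d\ge1$, and let $\mathcal D$ be realizable. For every task,*

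$$\mathbb E\,\mathrm{Risk}_{\mathcal D}(\hat Q)\le\frac{2d}{n+1}\log_2\frac{\lambda(n+1)}d .$$

*For a $k$-tolerant task, $\mathbb E\,\mathrm{Risk}_{\mathcal D}(\mathrm{Round}(\hat Q))\le\kappa d/(n+1)$.*

For a tolerant task, we turn BAR into a compression scheme by the minimax argument of Moran & Yehudayoff (2016). Put

$$n_0=\lceil6k^2\kappa d\rceil,\qquad u(m)=n_0k^2\lceil\log_2 (2m)\rceil .$$

The decoder $\mathrm{Dec}$ cuts a sequence of $u(m)$ examples into blocks of length $n_0$ and runs BAR on each block. It then rounds the uniform mixture of the results. Its output is always safe.

**Proposition 5.2 (Compression).** *Suppose that the task is $k$-tolerant and that some member of $\Pi$ wins a nonempty list of at most $m$ examples. Then some sequence of $u(m)$ entries of the list decodes to a policy that wins the whole list.*

As in David et al. (2016), compression gives agnostic learning.

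**Theorem 5.3.** *For a tolerant task and $n\ge2$, there is a learner with safe deterministic output such that, for every $\mathcal D$, with probability at least $1-\delta$,*

$$\mathrm{Risk}_{\mathcal D}(\hat\pi)\le\inf_{\pi\in\Pi}\mathrm{Risk}_{\mathcal D}(\pi)+O\left(\sqrt{\frac{d\log^2n+\log(1/\delta)}{n}}\right).$$

*The constant depends only on the task.*

These three statements are proved in Appendix B.1.

### 5.2 List-and-Select (LAS) Algorithm

In a Markov game, it suffices to keep the joint action inside the boxes $A^{\pi^*}(s)$ of a good policy $\pi^*$. We therefore use the *box task*, whose goals are all boxes and whose only safe set is $A$.

This task is $(q+1)$-tolerant under agentwise plurality. Among $q+1$ votes some action occurs twice, whereas an action outside the agent's side of the box occurs at most once.

The learner does not know the boxes of $\pi^*$, but Proposition 5.2 leaves only a few of them to guess. LAS proceeds as follows.

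1. Draw $n$ independent trajectory trees (Kearns et al., 1999). The root is drawn from $\mu$, and each node at step $h<H$ has one sampled child for each joint action. Each tree has $K\le|A|^H$ nodes.
2. Put $u=u(nK)$. For every sequence of $u$ pairs (node, box), apply $\mathrm{Dec}$ to the corresponding examples. This lists at most $\Lambda=(nK2^{Nq})^u$ policies.
3. Estimate $J$ for all listed policies from common fresh samples, and return the policy with the largest estimate.

Listing and then selecting follows Hopkins et al. (2022). For step 3 we use multilevel Monte Carlo (Giles, 2008), applied recursively to a Bellman equation as in Beck et al. (2023).

**Lemma 5.4 (Reusable evaluation).** *There is a sampling procedure, independent of the policy, that makes $\epsilon^{-2}(|A|H\log(e/\epsilon))^{O(H)}$ calls. For each deterministic $\pi$, its samples give an estimate of $J(\pi)$ with mean squared error at most $\epsilon^2/64$.*

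## 6 Examples

We use the classification to answer three questions. Can coupling alone prevent learning? Can safety alone prevent it? Are there nontrivial safety constraints that do no harm?

**Agreement:** Two agents have actions $\{0,1\}$. The goals are $\{a_1=a_2\}$ and $\{a_1\ne a_2\}$, and $\Sigma=\{A\}$. Tolerance on the first goal forces $F_1(x)=F_2(x')$ whenever $x$ and $x'$ differ in at most one position. Then $F_1$ and $F_2$ are the same constant, which fails the second goal. So this task is unlearnable without a shared seed, although it is learnable against independent adversaries.

In the next two examples, the goals are the individual requests $\{a:a_i=\alpha\}$. These are boxes, so the classification holds for independent adversaries. Tolerance means that $\Sigma$ is preserved by *near-unanimity* maps $F_i$, which return $\alpha$ whenever at most one vote differs from $\alpha$. Two of the goals are disjoint, so these tasks are not 2-tolerant.

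**Collision avoidance:** Two agents choose channels, and the safe set is $\{a_1\neq a_2\}$. With two channels, majority of three preserves this set, and the rate is $\Theta(d/n)$.

With three channels the task is not tolerant. Suppose that $F_1,F_2$ are near-unanimity maps of arity $k$ whose values differ on any two words that differ everywhere. We show by induction on $j$ that $F_i(\alpha^j\beta^{k-j})=\beta$ for both agents and all $\alpha\ne\beta$. The case $j=0$ is clear. Let $\gamma$ be the third channel and let $y=\beta^j\gamma\,\alpha^{k-j-1}$. This word differs everywhere from $\gamma^j\alpha\gamma^{k-j-1}$ and from $\alpha^j\beta^{k-j}$, so both maps send it to $\alpha$. The word $\alpha^{j+1}\beta^{k-j-1}$ differs everywhere from $y$ and from $\gamma^k$, so both maps send it to $\beta$. At $j=k$ we get $F_i(\alpha^k)=\beta$, a contradiction.

**Capacity:** Each agent is on or off, and at most $c\ge1$ agents may be on. Take $k=c+2$, and let an agent switch on when at most one of its votes is "off". This is a near-unanimity map. If $c+1$ agents switched on, one of the $c+2$ joint votes would have all of them on. The rule therefore preserves safety, and the rate is $\Theta(d/n)$.

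## 7 Discussion

Our results are statistical. The algorithms are not computationally efficient, and the constants grow with the arity $k$. Two further questions remain.

First, the perturbation sets in the impossibility result are finite but otherwise unrestricted. We do not know the classification when they must be Euclidean balls in the joint observation space. Nor do we classify independent adversaries when hard constraints are combined with goals that are not boxes.

Second, Theorem 4.12 competes with deterministic policies that act on the current observation. We have not optimized its dependence on the horizon or the logarithmic factors in the agnostic bounds.

## 8 Conclusion

We have determined which finite team tasks are robustly learnable for every policy class of finite dimension. They are the tasks with a safe decentralized voting rule that tolerates one fault, and they are learnable at rate $O(d/n)$. For every other task, some class of dimension one requires shared randomness, and with it the minimax rate is larger by exactly a logarithmic factor. With independent adversaries and no hard constraints, finite dimension is sufficient even in Markov games.

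# Appendix

Appendix A proves the structural results and the classification. Appendix B analyzes the algorithms. The only result from Appendix A that it uses is Proposition 4.5.

## A Theory

### A.1 Proof of Proposition 4.5

We use recursive amplification, as in Valiant (1984). Let $F$ witness $k$-tolerance. Label the leaves of a complete $k$-ary tree of depth $t$ by independent draws from $Q$, and apply $F$ at every internal node. Every policy in the support of $Q$ is safe and $F$ preserves $\Sigma$, so the root policy is safe.

Call a pair $(z,R)\in X\times\Gamma$ *good* if $\Pr_{\pi\sim Q}[\pi(z)\notin R]\le1/k^2$. Fix a good pair, and let $p_t$ be the probability that the root policy's action at $z$ is outside $R$. A node fails only if at least two of its children fail. Hence $p_{t+1}\le\binom k2p_t^2$, and induction gives $p_t\le2^{-t}/k^2$.

Given the leaves, failure at $(z,R)$ depends only on $R$ and the vector $(\pi(z))_{\pi\in\operatorname{supp}Q}$. There are finitely many such types. For large $t$, a union bound gives a labeling that succeeds on all good pairs. Fix one for each $Q$, and let $\mathrm{Round}(Q)$ be its root policy. If $\ell(Q;s,R)\le1/k^2$, then $(z,R)$ is good for every $z\in U(s)$, so $\mathrm{Round}(Q)$ wins $(s,R)$. ∎

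### A.2 Proof of Proposition 4.7

**(1) The policies $h_t$.** The action $h_t(w_j(a,b,c))$ equals $c$, $b$ or $a$ when $t<j$, $t=j$ or $t>j$, respectively. So $h_t$ is safe and breaks no link $j\neq t$.

Suppose that two words are shattered, with value pairs $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$. Then $\alpha$ and $\beta$ each occur at least twice in the first word. They must be the letters of its constant prefix and constant suffix, so all occurrences of one precede all occurrences of the other. The same holds in the second word. Name the letters so that $\alpha$ precedes $\beta$ and $\alpha'$ precedes $\beta'$. If $h_t$ realizes $(\alpha,\beta')$ and $h_{t'}$ realizes $(\beta,\alpha')$, then $t<t'$ and $t'<t$. This is a contradiction.

**(2) Length two.** Here $X_i=A_i^2$, so a deterministic policy is a binary rule $F$. It is safe exactly when it preserves $\Sigma$. It breaks neither link exactly when $F(A\times R)\subseteq R$ and $F(R\times A)\subseteq R$ for every goal $R$. Together these conditions are 2-tolerance.

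**(3) Arbitrary length.** Suppose that a safe policy $\pi$ breaks no link of some chain. We show that the task is tolerant.

*Step 1: a finite structure.* Let $\mathbb A$ be the structure on $A$ whose relations are the sets in $\Gamma\cup\Sigma$ and the equivalences $\{(a,b):a_i=b_i\}$ for $i\in[N]$. A map preserves these equivalences exactly when it is a rule. So the polymorphisms of $\mathbb A$ are the rules that preserve $\Gamma\cup\Sigma$.

Define the ternary rules $g_j(a,b,c)=\pi(w_j(a,b,c))$ for $0\le j\le M+1$. For $j\in[M]$, safety says that $g_j$ preserves $\Sigma$. Since link $j$ is unbroken,

$$g_j(R\times A\times R)\subseteq R\qquad\text{for all }R\in\Gamma. \tag{3}$$

Thus $g_1,\dots,g_M$ are polymorphisms, and so is $f(a)=g_1(a,a,a)$. We have $g_0(a,b,c)=f(a)$ and $g_{M+1}(a,b,c)=f(c)$, so these two maps are also polymorphisms satisfying (3). Both $w_j(\alpha,\gamma,\gamma)$ and $w_{j+1}(\alpha,\alpha,\gamma)$ equal $\gamma^j\alpha^{M-j}$. Therefore

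$$g_j(a,c,c)=g_{j+1}(a,a,c)\qquad(0\le j\le M). \tag{4}$$

*Step 2: removing $f$.* Take a unary polymorphism of $\mathbb A$ whose image has minimum size. Some power $\rho$ of it satisfies $\rho\circ\rho=\rho$, and its image $B=\rho(A)$ also has minimum size. Let $\mathbb B$ be the structure induced on $B$. For each goal $R$, the set $R\cap B$ contains $\rho(R)$ and is nonempty.

The polymorphism $\rho f\rho$ has image $\rho f(B)\subseteq B$. By minimality, $\rho f$ permutes $B$. Choose $r\ge1$ such that $(\rho f)^r$ is the identity on $B$, and put $\sigma=(\rho f)^{r-1}\rho$. Then $\sigma$ is a polymorphism with values in $B$, and $\sigma f$ is the identity on $B$.

Let $t_j$ be the restriction of $\sigma g_j$ to $B^3$. These maps are polymorphisms of $\mathbb B$, with $t_0(a,b,c)=a$ and $t_{M+1}(a,b,c)=c$. They satisfy (4), and they satisfy (3) with $R\cap B$ and $B$ in place of $R$ and $A$. By Theorem 3.1, for each goal $R$ some polymorphism of $\mathbb B$ tolerates one fault on $R\cap B$.

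*Step 3: one rule for all goals.* Given polymorphisms $t$ and $t'$ of $\mathbb B$, substitute into each argument of $t$ a copy of $t'$ on its own variables. If $t$ tolerates one fault on a goal, so does the composition, because all but one of the inner values stay in that goal. If $t'$ tolerates one fault on a goal, so does the composition, because all inner values lie in it and $t$ preserves it.

Iterating gives one polymorphism $t$ that works for all goals. We may assume that its arity is at least two by adding an unused argument. Finally,

$$F(a^1,\dots,a^k)=t(\rho(a^1),\dots,\rho(a^k))$$

is a polymorphism of $\mathbb A$, and hence a rule that preserves $\Sigma$. Since $\rho(R)\subseteq R\cap B$, it tolerates one fault on every goal. ∎

### A.3 Proof of Theorem 4.8

Given a safe private policy, let each agent play a most likely action. The resulting joint action had probability at least $1/|A|$ under the private policy. So the new policy is safe, and its loss on any example is at most $|A|$ times the original loss. Hence

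$$\mathcal E_{\rm priv}\le\mathcal E_{\rm det}\le|A|\,\mathcal E_{\rm priv},\qquad\mathcal E_{\rm cor}\le\mathcal E_{\rm det},$$

and these inequalities also hold on each fixed instance. It therefore suffices to treat deterministic and correlated outputs. The upper bounds in parts 2 and 4 are given by Theorem 5.1.

#### A.3.1 Trivial tasks

Let $F$ witness 2-tolerance. Consider all conditions "$\pi(z)\in R$", with $z\in X$ and $R\in\Gamma$, that are met by some member of $\Pi$. If $\pi$ and $\pi'$ are safe, then $F(\pi,\pi')$ is safe and meets every condition met by either of them. Thus any finitely many of the conditions are met by one safe policy.

The safe policies form a closed subset of the compact space $\prod_iA_i^{X_i}$, and each condition is closed. So one safe policy meets all the conditions. Its risk is zero under every realizable distribution.

#### A.3.2 Unlearnable tasks

Take the chain of length $M$. For each $R\in\Gamma$ and $I\subseteq[M]$, add a state $s_{R,I}$ with safe set $A$ and

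$$U(s_{R,I})=\bigcup_{j\in I\cup\{0\}}Z(R,j).$$

Let $\mathcal D_t$ produce the example $(s_{R,I},R)$, where $R$ is uniform in $\Gamma$ and $I$ is an independent uniform subset of $[M]\setminus\{t\}$. The policy $h_t$ has risk zero under $\mathcal D_t$.

For a safe deterministic $\pi$, let $j(\pi)$ be its first broken link, which exists by Proposition 4.7. If $j(\pi)\ne t$, then $j(\pi)\in I$ with probability $1/2$. A goal witnessing the break is drawn with probability at least $1/|\Gamma|$. So in this case $\mathrm{Risk}_{\mathcal D_t}(\pi)\ge1/(2|\Gamma|)$.

Define $\mathcal D_0$ in the same way, with $I$ a uniform subset of all of $[M]$. Then $\mathcal D_t^n\le2^n\mathcal D_0^n$ pointwise. For any learner,

$$\frac1M\sum_{t=1}^M\Pr_{\mathcal D_t^n}[j(\hat\pi)=t]\le\frac{2^n}M\sum_{t=1}^M\Pr_{\mathcal D_0^n}[j(\hat\pi)=t]=\frac{2^n}M.$$

For $M=2^{n+1}$, some $t$ therefore gives expected risk at least $1/(4|\Gamma|)$.

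To obtain one instance for all $n$, take the disjoint union of these instances over $M\ge2$. Let $\Pi$ consist of the policies that use some $h_t$ on one component and $h_1$ on all the others. Two points in one component are not shattered, by Proposition 4.7. Two points in different components are not shattered, because no policy differs from $h_1$ at both. So the dimension is at most one.

If $R$ is a box, a deterministic policy maps a set $U$ into $R$ exactly when it maps the product of the projections of $U$ into $R$. When all goals are boxes, we may thus replace each $U(s_{R,I})$ by this product. Safety and the deterministic losses used above are unchanged, and all other perturbation sets are singletons.

#### A.3.3 Lower bounds in parts 2 and 4

Suppose that every safe deterministic policy breaks a link of the chain of length $M=m+1$. Take $d$ disjoint copies of this chain. For $t\in[M]^d$, let $\Pi$ contain the policy that uses $h_{t_l}$ on copy $l$. A shattered set has at most one point in each copy, so the dimension is at most $d$.

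Let $W=\{(R,a,b,c):R\in\Gamma,\ a,c\in R,\ b\in A\}$. For each copy $l$, link $j$ and tuple $(R,a,b,c)\in W$, add a state with safe set $A$ whose only observation is $w_j(a,b,c)$ in copy $l$. Pair this state with the goal $R$.

Fix $p\in(0,1]$. With probability $1-p$, the distribution $\mathcal D_t$ returns a fixed dummy example with goal $A$. Otherwise it draws $l\in[d]$, then $j\in[M]\setminus\{t_l\}$, then a tuple of $W$, all uniformly. This distribution is realizable.

Let $j_l(\pi)$ be the first link that a safe deterministic $\pi$ breaks in copy $l$. Then

$$\mathrm{Risk}_{\mathcal D_t}(\pi)\ge\frac{p}{dm|W|}\sum_{l=1}^d\mathbf 1[j_l(\pi)\ne t_l].$$

All perturbation sets are singletons, so the risk of a correlated policy is the average risk of its components. We may therefore replace a correlated output by one draw from it.

Choose $t$ uniformly. Given the sample, $t_l$ is uniform over the links of copy $l$ that were not drawn. Let $Y$ count the links other than $t_l$ that were not drawn in that copy. Its law does not depend on $l$. We have $\Pr[j_l(\hat\pi)\ne t_l]\ge\frac12\Pr[Y\ge1]$, and so

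$$\mathcal E_{\rm cor}(d,n)\ge\frac{p\Pr[Y\ge1]}{2m|W|}. \tag{5}$$

If the task is not 2-tolerant, take $m=1$ and $p=d/(2n)$. Then $\Pr[Y\ge1]\ge1-np/d=1/2$, and (5) is at least $d/(8n|W|)$. This proves the lower bound in part 2, and in part 4 when $n/d<3$.

If the task is not tolerant and $r=n/d\ge3$, take $p=1$ and $m=\lceil4r/\ln r\rceil\le5r/\ln r$. Since $1-x\ge e^{-2x}$ for $0\le x\le1/2$,

$$\mathbb EY=m\Big(1-\frac1{dm}\Big)^n\ge me^{-2r/m}\ge\frac m{\sqrt r}\ge1.$$

Two given links are both missed with probability $(1-\frac2{dm})^n\le(1-\frac1{dm})^{2n}$. Hence $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$, and

$$\Pr[Y\ge1]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac12 .$$

Now (5) is at least $\ln r/(20r|W|)$, which completes part 4. ∎

## B Algorithm

### B.1 Bag-and-Round (BAR)

#### B.1.1 Proof of Theorem 5.1

Fix examples $\xi_j=(s_j,R_j)$, $j\in[n+1]$, that are all won by one member of $\Pi$. Let $Q_{-j}$ be the bagged policy computed without $\xi_j$, and put $p_j=\ell(Q_{-j};\xi_j)$. We claim that every set $I\subseteq[n+1]$ with $|I|\ge d$ satisfies

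$$\sum_{j\in I}p_j\le2d\log_2(\lambda|I|/d). \tag{6}$$

Since $Q_{-j}$ has finite support, some $z_j\in U(s_j)$ attains $p_j$. Fix these observations, and for $\pi\in\Pi$ put

$$\Phi(\pi)=\{j\in I:\pi(z_j)\notin R_j\}.$$

This set is determined by the values of $\pi$ at no more than $N|I|$ points. By (1), it takes at most $G=(eNq^2|I|/d)^d$ values.

Let $T$ be a uniform subset of $[n+1]$, and let $\pi_T$ be the policy fixed for the examples indexed by $T$. If $j\in T$, then $\pi_T$ wins $\xi_j$. Conditionally on $j\notin T$, the policy $\pi_T$ has law $Q_{-j}$. Therefore

$$\Phi(\pi_T)\cap T=\emptyset,\qquad\mathbb E|\Phi(\pi_T)|=\tfrac12\sum_{j\in I}p_j .$$

A fixed set of size at least $v$ avoids $T$ with probability at most $2^{-v}$. A union bound gives

$$\mathbb E|\Phi(\pi_T)|\le\sum_{v\ge1}\min\{1,G2^{-v}\}\le\log_2G+2\le d\log_2(\lambda|I|/d),$$

which proves (6).

By exchangeability, $\mathbb E\,\mathrm{Risk}_{\mathcal D}(\hat Q)=\mathbb E\sum_jp_j/(n+1)$. Taking $I=[n+1]$ in (6) gives the first bound.

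For the second bound, take $I=\{j:p_j>1/k^2\}$ and $x=|I|/d$. If $x\ge1$, then (6) and the inequality $\ln y\le y$ give

$$x\le3k^2\ln(\lambda x)=3k^2\ln(6k^2\lambda)+3k^2\ln\frac x{6k^2}\le\frac\kappa2+\frac x2 .$$

So $|I|\le\kappa d$, which also holds when $x<1$. By Proposition 4.5, $\mathrm{Round}(Q_{-j})$ wins $\xi_j$ for every $j\notin I$. Exchangeability now gives the second bound. ∎

#### B.1.2 Proof of Proposition 5.2

Every distribution on the list is realizable. By Theorem 5.1, BAR run on $n_0$ draws from it has expected risk at most $1/(6k^2)$. Apply the minimax theorem to the finite game between $n_0$-tuples of entries and single entries. It gives a distribution over tuples such that, for each entry, BAR run on a random tuple loses that entry with probability at most $1/(6k^2)$.

Put $v=\lceil\log_2(2m)\rceil$ and draw $k^2v$ tuples independently. A given entry is lost by at least $v$ of the resulting policies with probability at most

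$$\binom{k^2v}{v}(6k^2)^{-v}\le(e/6)^v\le\frac1{2m}.$$

So for some choice of tuples, the uniform mixture has loss at most $1/k^2$ on every entry. By Proposition 4.5, its rounding wins the whole list. ∎

#### B.1.3 Proof of Theorem 5.3

Let $u=u(n)=O(d\log n)$. We may assume $u<n$, since otherwise the bound is trivial. Decode all $n^u$ index sequences, and return a policy with the smallest empirical risk $\widehat{\mathrm{Risk}}$.

Fix $\pi^*\in\Pi$. Applying Proposition 5.2 to the examples won by $\pi^*$ gives $\widehat{\mathrm{Risk}}(\hat\pi)\le\widehat{\mathrm{Risk}}(\pi^*)$. This inequality is trivial if $\pi^*$ wins no example.

For a fixed index sequence, the decoded policy depends on at most $u$ examples and is independent of the others. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all decoded policies satisfy

$$\mathrm{Risk}_{\mathcal D}(\pi)\le\widehat{\mathrm{Risk}}(\pi)+\frac un+\sqrt{\frac{u\ln n+\ln(2/\delta)}{2n}} .$$

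With probability at least $1-\delta/2$, we also have $\widehat{\mathrm{Risk}}(\pi^*)\le\mathrm{Risk}_{\mathcal D}(\pi^*)+\sqrt{\ln(2/\delta)/(2n)}$. Choose $\pi^*$ with risk within $1/n$ of the infimum and combine the three inequalities. ∎

### B.2 List-and-Select (LAS)

#### B.2.1 Proof of Lemma 5.4

Add a step $0$ with one state $s_0$, at which every action has reward zero and leads to $\mu$. Put $A^\pi(s_0)=A$, so that $J(\pi)=V_0^\pi(s_0)$.

Fix an integer $L$. For $0\le l\le L$ we define estimates $Y_{h,l}(s)$ of $V_h^\pi(s)$, with the conventions $Y_{H+1,l}=0$ and $Y_{h,-1}=0$. For every $a\in A$ and $0\le j\le l$, draw $2^{l-j}$ successors $s_{a,j,t}$ from $P_h(\cdot\mid s,a)$. Set

$$Y_{h,l}(s)=\min_{a\in A^\pi(s)}\Big[r_h(s,a)+\sum_{j=0}^l2^{j-l}\sum_{t=1}^{2^{l-j}}\big(Y_{h+1,j}(s_{a,j,t})-Y_{h+1,j-1}(s_{a,j,t})\big)\Big].$$

Every recursive evaluation uses fresh randomness. The samples are drawn and the recursion is run for all $a\in A$, so the simulator calls do not depend on $\pi$.

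*Error.* Put $\eta_h^2=H^2(7|A|(L+1))^{H+1-h}$. We show by backward induction that, for all $s$ and $0\le l\le L$,

$$\mathbb E\big(Y_{h,l}(s)-V_h^\pi(s)\big)^2\le\eta_h^22^{-l}.$$

This is clear for $h=H+1$. For the inductive step, fix $a$ and write $\eta=\eta_{h+1}\ge H$.

The expectation of the double sum telescopes to $\mathbb E\,Y_{h+1,l}(s')$, where $s'\sim P_h(\cdot\mid s,a)$. The bracket therefore has squared bias at most $\eta^22^{-l}$ relative to the bracket in (2).

A difference at level $j\ge1$ has second moment at most $(1+\sqrt2)^2\eta^22^{-j}\le6\eta^22^{-j}$. At level $0$ the second moment is at most $(\eta+H)^2\le6\eta^2$. The differences are independent, so the bracket has variance at most

$$\sum_{j=0}^l2^{j-l}\cdot6\eta^22^{-j}=6(l+1)\eta^22^{-l}.$$

Its mean squared error is thus at most $7(L+1)\eta^22^{-l}$. The squared error of a minimum is at most the sum of the squared errors of its terms. Summing over $a$ completes the induction.

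*Cost.* Suppose that evaluating $Y_{h+1,j}$ takes at most $c2^j$ calls for every $j$, where $c\ge1$. Then evaluating $Y_{h,l}$ takes at most

$$|A|\sum_{j=0}^l2^{l-j}(1+2c2^j)\le3|A|(L+1)c2^l$$

calls. Hence $Y_{0,L}(s_0)$ takes at most $(3|A|(L+1))^{H+1}2^L$ calls.

Let $L$ be the least nonnegative integer with

$$2^L\ge64H^2\epsilon^{-2}(7|A|(L+1))^{H+1}.$$

The mean squared error is then at most $\epsilon^2/64$. Moreover $L=O(H\log(|A|H)+\log(e/\epsilon))$, and by minimality $2^L$ is at most twice the right side. This gives the stated number of calls. ∎

#### B.2.2 Proof of Theorem 4.12

Fix $\pi^*\in\Pi$. Call a state *bad* for $\pi$ if $A^\pi(s)\not\subseteq A^{\pi^*}(s)$. Let $\beta(\pi)$ be the probability that a trajectory tree contains a state that is bad for $\pi$.

*Step 1: staying inside the boxes is enough.* We claim that

$$J(\pi)\ge J(\pi^*)-H\beta(\pi). \tag{7}$$

Put $\Delta_h=V_h^{\pi^*}-V_h^\pi$, and let $a_h(s)$ attain the minimum in (2) for $\pi$. If $s$ is not bad, then $a_h(s)\in A^{\pi^*}(s)$, and hence

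$$\Delta_h(s)\le\mathbb E_{s'\sim P_h(\cdot|s,a_h(s))}\Delta_{h+1}(s').$$

If $s$ is bad, then $\Delta_h(s)\le H$. By induction, $J(\pi^*)-J(\pi)$ is at most $H$ times the probability that the trajectory following the actions $a_h(\cdot)$ visits a bad state. This trajectory can be generated by walking down a trajectory tree, so the probability is at most $\beta(\pi)$. This proves (7).

*Step 2: the list contains a good policy.* Consider the examples $(s,A^{\pi^*}(s))$ at the $nK$ sampled nodes. Because the adversaries are independent, these are examples of the box task, and $\pi^*$ wins all of them. By Proposition 5.2, some listed policy also wins all of them. That policy has no bad state in any sampled tree.

Now fix one sequence of node positions and boxes. Its decoded policy $\pi$ depends on at most $u$ trees. Conditioning on these trees, the probability that $\beta(\pi)>\epsilon/(2H)$ and that no other tree contains a bad state is at most $\exp(-\epsilon(n-u)/(2H))$. Choose $n$ so that

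$$n\ge u+\frac{2H}\epsilon\ln\frac{2\Lambda}\delta . \tag{8}$$

By a union bound and (7), with probability at least $1-\delta/2$ the list contains a policy of value at least $J(\pi^*)-\epsilon/2$.

*Step 3: selection.* Run the procedure of Lemma 5.4 independently $\lceil8\ln(2\Lambda/\delta)\rceil$ times. Estimate the value of each listed policy by the median of its estimates.

By Markov's inequality for the squared error, one estimate errs by more than $\epsilon/4$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta/(2\Lambda)$. Thus all medians are accurate with probability at least $1-\delta/2$. Together with step 2, this gives $J(\hat\pi)\ge J(\pi^*)-\epsilon$ with probability at least $1-\delta$.

The algorithm does not depend on $\pi^*$. Letting $J(\pi^*)$ increase to the supremum over $\Pi$ gives the stated guarantee, by continuity of probability.

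*Step 4: the number of calls.* We have $k=q+1$, $q\le|A|$ (taking $q=\max_i|A_i|$), $N\le\log_2|A|$ and $K\le|A|^H$. Therefore

$$u+\ln(2\Lambda/\delta)\le\mathrm{poly}(|A|,H)\,D\log^2(en).$$

So (8) holds for some $n=\mathrm{poly}(|A|,H)\,(D/\epsilon)\log^2(eD/\epsilon)$. For this $n$,

$$\ln(2\Lambda/\delta)\le\mathrm{poly}(|A|,H)\,D\log^2(eD/\epsilon).$$

The trees take $nK$ calls, and selection takes $O(\ln(2\Lambda/\delta))$ runs of the procedure in Lemma 5.4. Adding the two gives the bound in the theorem. ∎
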